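\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Upload Cost of Capacity-Achieving Private Information Retrieval with Partially Known Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private information retrieval (PIR) from $N\geq2$ non-colluding databases that store the same $K$ messages, by a user who has cached $M\leq K-2$ of them. The $n$th database has supplied $m_n$ of the cached messages. It must learn neither which message is desired nor which other messages are cached. Wei, Banawan and Ulukus showed that the capacity does not depend on the $m_n$. We ask how small the upload cost of a capacity-achieving scheme can be, i.e., the total length of its queries when these have fixed lengths and are independent of the message contents. For fixed $N\geq3$ and arbitrary $m_n$, and for $N=2$ with $|m_1-m_2|\leq1$, we show that the minimum is
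\[
\min\Big\{\big(NK-\textstyle\sum_n m_n\big)\log N,\;N(K-M)\log(N+1)\Big\}
\]
bits, up to an additive $O(\log(K-M)+\log\log K)$. The converse covers nonlinear schemes and vanishing error probability. The achievable scheme is linear, has zero error, and uses messages of $(N-1)N^K$ symbols. For two databases with unbalanced prefetching the formula can fail, and we express the first-order cost through the smallest size of a binary sample space with limited independence. Finally, for fixed $N$ and fixed $K-M\geq3$, the best prefetching strategy needs $(N-1)\log\log K+O(1)$ bits, whereas uniform prefetching needs $N\log\log K+O(1)$.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, a user fetches one of $K$ messages from $N$ non-communicating databases while hiding its index from each of them. The user uploads a query to every database and downloads an answer from it. Sun and Jafar \cite{sunjafar} proved that the capacity, which is the largest number of desired symbols per downloaded symbol, equals $(1+\frac1N+\cdots+\frac1{N^{K-1}})^{-1}$. Tian, Sun and Chen \cite{tsc} reached this capacity with an upload of $N(K-1)\log N$ bits. They also showed that no capacity-achieving decomposable code, and in particular no such linear code, uploads less.

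A user with a cache can download less. The gain depends on the form of the cached content and on what the databases know about it, see e.g., \cite{tandon,kadhe,weiuncoded}. The works closest to this paper are \cite{cwj,wbu,eh}, in which the cache holds $M$ full messages whose identities are to be protected together with the identity of the desired message. This privacy requirement is due to Kadhe et al.~\cite{kadhe}. Chen, Wang and Jafar \cite{cwj} showed that, if the databases know nothing about the cache, the capacity equals that of classical PIR with $K-M$ messages. Wei, Banawan and Ulukus \cite{wbu} let the user fill the cache from the databases themselves, so that the $n$th database knows the $m_n$ messages it has supplied. They found the same capacity for every way of filling the cache. They also used this partial knowledge to simplify the scheme under uniform prefetching, by leaving out of each query the messages that its recipient has supplied.

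These capacity results do not tell us how simple the queries can be. A query in \cite{cwj,wbu} describes a random scrambling of exponentially many message symbols, and is itself exponentially long in $K$. Erhili and Heidarzadeh \cite{eh} gave a capacity-achieving scheme for unknown side information and $M\leq N-1$ whose queries are vectors in $\{0,\dots,N-1\}^K$, so it uploads at most $NK\log N$ bits. We are not aware of a converse that accounts for the privacy of the cache. This leaves three questions. Does a cache act like a deletion of $M$ messages for the upload, as it does for the download? Does the partial knowledge of the databases allow shorter queries than any scheme could have without it? Is uniform prefetching the best choice?

In this paper, we answer these questions. We first show that capacity can be achieved with given numbers of queries if and only if a certain finite combinatorial object, which we call a query design, exists. In a query design, a query assigns a color to each message. We then bound the size of query designs. Two simple designs compete. One uses $N$ colors and spends $\log N$ bits on every message that the database has not supplied. The other uses $N+1$ colors and spends about $\log(N+1)$ bits per uncached message, although the database does not know which messages these are. We prove that the better of the two is optimal up to logarithmic terms when $N\geq3$, and when $N=2$ and the prefetching is balanced. We treat separately the case of two databases with unbalanced prefetching, and the case of a cache that holds all but a fixed number of the messages.

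The proofs borrow several ideas. Extracting structure from equality in the converse of \cite{sunjafar} is the method of \cite{tsc}, which also uses $N$-ary query vectors that differ only at the desired index. Removing redundant answer symbols with an MDS code is from \cite{cwj}. Our counting argument uses the Bierbrauer--Friedman bound for orthogonal arrays \cite{friedman,bierbrauer}. The design with $N+1$ colors is a hash family of the kind used for multiple authentication \cite{atici}. That a little slack makes such families much smaller goes back to Wegman and Carter \cite{wegman}, see also \cite{naor}.

\section{System Model}

We use the model of \cite{wbu}, with an optional external source of side information so that unknown side information is covered as well. Each of $N\geq2$ databases stores independent messages $W_1,\dots,W_K$. A message consists of $L$ uniform symbols of a finite field, which the scheme may choose. Entropies are measured in symbols, so $H(W_k)=L$. We write $[K]=\{1,\dots,K\}$, $W_S=(W_k)_{k\in S}$, $S^c=[K]\setminus S$ and $z^+=\max\{z,0\}$, and $\log$ is to base $2$.

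In the \emph{prefetching phase}, the user caches the messages indexed by disjoint sets $\HH_0,\HH_1,\dots,\HH_N$ of total size $M$. For $n\in[N]$, the set $\HH_n$ has size $m_n$ and is known to the $n$th database only. The set $\HH_0$ is obtained externally. The prefetching strategy $\mathbf m=(m_1,\dots,m_N)$ is public. We call $\HH=(\HH_0,\dots,\HH_N)$ the cache state, let $T$ be the set of uncached indices, and put
\begin{align}
t=|T|=K-M,\qquad P=\sum_{n=1}^N m_n\leq M,\qquad K_n=K-m_n.
\end{align}
Thus $P=M$ is the setting of \cite{wbu}, and $P=0$ means that the side information is unknown. We assume $t\geq2$ throughout. If $t=1$, the sum of all messages can be downloaded with no upload.

In the \emph{retrieval phase}, the user wants $W_\theta$ for some $\theta\in T$. It draws queries $Q_n^{[\theta,\HH]}\in[s_n]$, $n\in[N]$, which are jointly independent of the messages. A database may interpret its query in the light of $\HH_n$. On receiving $q$, it returns a deterministic function $A_{n,\HH_n,q}$ of the messages. We denote the resulting answer by $A_n^{[\theta,\HH]}$. The privacy constraint is that
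\begin{align}\label{privacy}
\text{the distribution of } Q_n^{[\theta,\HH]} \text{ depends on } (\theta,\HH) \text{ only through } \HH_n.
\end{align}
Since the queries are independent of the messages and the answers are deterministic, \eqref{privacy} extends to everything the database sees. The reliability constraint is that, for every $(\theta,\HH)$,
\begin{align}\label{reliability}
H\left(W_\theta\,\middle|\,W_{T^c},Q_{1:N}^{[\theta,\HH]},A_{1:N}^{[\theta,\HH]}\right)=o(L).
\end{align}
The download cost is $D=\max_{\theta,\HH}\sum_n H(A_n^{[\theta,\HH]}|Q_n^{[\theta,\HH]})$. Our converse therefore also applies to larger measures of download, such as the entropy of the answers, while our scheme has answers of fixed length. By \cite{cwj,wbu}, the optimal normalized download cost is
\begin{align}
D^*=1+\frac1N+\cdots+\frac1{N^{t-1}}.
\end{align}

For fixed $N$, $K$, $M$ and $\mathbf m$, we call $(s_1,\dots,s_N)$ \emph{admissible} if there is a sequence of schemes with these numbers of queries, with $L\to\infty$, that satisfies \eqref{privacy}, \eqref{reliability} and $\limsup D/L\leq D^*$. Measuring the upload as in \cite{tsc}, we aim to find
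\begin{align}
U^*(\mathbf m)=\min\left\{\sum_{n=1}^N\log s_n:\ (s_1,\dots,s_N)\text{ is admissible}\right\}.
\end{align}

\section{Main Results}

Our first theorem gives the optimal upload cost up to logarithmic terms.

\begin{theorem}\label{thm1}
Let $t=K-M\geq2$. Suppose that $N\geq3$, or that $N=2$ and $|m_1-m_2|\leq1$. Define
\begin{align}\label{U0}
U_0=\min\big\{(NK-P)\log N,\ Nt\log(N+1)\big\}.
\end{align}
Then
\begin{align}\label{mainbound}
U_0-N\log\big(N(N+1)t\big)\leq U^*(\mathbf m)\leq U_0+N\log\Big((N+1)^3\,t\ln\big((N+1)K\big)\Big).
\end{align}
The upper bound holds for all $N\geq2$ and all $\mathbf m$.
\end{theorem}

The case of two databases involves a classical quantity. Let $G_N(b,v)$ be the smallest support size of a distribution on $[N]^b$ under which every set of at most $v$ coordinates is jointly uniform, with $G_N(0,v)=1$. For $\kappa\geq1$, define
\begin{align}\label{omega}
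\omega(\kappa)=\liminf_{v\to\infty}\frac1v\log G_2(\lfloor\kappa v\rfloor,v).
\end{align}
We have $\omega(\kappa)=\kappa$ for $\kappa\leq2$ by Lemma~\ref{lem:BF} below. To our knowledge, its value for $\kappa>2$ is an open problem of coding theory.

\begin{theorem}\label{thm2}
Let $N=2$ and $P=M$, and fix $1\leq\kappa_1\leq\kappa_2$. For each $t$, let $m_1=\lfloor\kappa_2t\rfloor-t$ and $m_2=\lfloor\kappa_1t\rfloor-t$, so that $K_n=\lfloor\kappa_nt\rfloor$. Then
\begin{align}\label{twodb}
\liminf_{t\to\infty}\frac{U^*(\mathbf m)}{t}=\min\big\{\kappa_1+\omega(\kappa_2),\ 2\log3\big\}.
\end{align}
\end{theorem}

When $t$ is fixed, the doubly logarithmic term in \eqref{mainbound} dominates. The next theorem determines its coefficient.

\begin{theorem}\label{thm3}
Fix $N\geq2$ and $t\geq3$, and let $K\to\infty$. If $m_n\leq K/2$ for all $n$, as is the case for uniform prefetching and for unknown side information, then $U^*(\mathbf m)=N\log\log K+O(1)$. Moreover,
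\begin{align}
\min_{\mathbf m}U^*(\mathbf m)=(N-1)\log\log K+O(1),
\end{align}
and $\mathbf m=(M,0,\dots,0)$ attains this value up to $O(1)$.
\end{theorem}

The lower bounds are proved in Section~\ref{sec:converse} and the upper bounds in Section~\ref{sec:ach}. Some remarks are in order.

\begin{remark}
For the upload, caching $M$ messages is not equivalent to deleting them. After a deletion, $N(t-1)\log N$ bits would suffice \cite{tsc}. Under the assumptions of Theorem~\ref{thm1}, hiding the cache costs a further $\min\{(NM-P)\log N,\ Nt\log(1+\frac1N)\}$ bits, up to logarithmic terms. This is linear in $K$ when $N$ and $M/K\in(0,1)$ are fixed.
\end{remark}

\begin{remark}
Reference \cite{wbu} shows that prefetching from the databases themselves does not reduce the capacity. Theorem~\ref{thm1} shows that it can strictly reduce the upload. Suppose that its assumptions hold and that $M/K\leq1-\frac{\log N}{\log(N+1)}$, which is about $0.369$ for $N=2$. Up to logarithmic terms, an unknown cache then needs $NK\log N$ bits, as many as no cache at all. A cache supplied by the databases needs $M\log N$ bits fewer.
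\end{remark}

\begin{remark}
For $N\geq3$, the value $U_0$ does not depend on how the $P$ messages are divided among the databases. For $N=2$, the balance assumption cannot be dropped. Let $h_2$ be the binary entropy function. The uniform distribution on the dual of a linear Gilbert--Varshamov code \cite{ms} gives $\omega(\kappa)\leq\kappa h_2(1/\kappa)<\kappa$ for $\kappa>2$. Let $P=M$ and $K=\lfloor\kappa t\rfloor$ with $2<\kappa\leq2\log3-1$. Balanced prefetching then costs $1+\kappa$ bits per uncached message in the limit, while prefetching from one database gives the strictly smaller value $1+\omega(\kappa)$ in \eqref{twodb}. In this range, evaluating the upload cost is the same problem as evaluating $\omega$.
\end{remark}

\section{Converse Proof}\label{sec:converse}

We first turn any capacity-achieving sequence of schemes into a finite combinatorial object, and then bound the size of that object.

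\begin{definition}\label{def:design}
A \emph{query design} consists of a finite set $\Sigma$ of colors and, for each $n\in[N]$ and each possible $\HH_n$, a distribution $\mu_{n,\HH_n}$ on $\Sigma^{[K]\setminus\HH_n}$, with the following property. For every $(\theta,\HH)$, there are jointly distributed vectors $x^{(n)}\sim\mu_{n,\HH_n}$, $n\in[N]$, such that with probability one
\begin{align}
&x^{(1)}_k=\cdots=x^{(N)}_k\quad\text{for all }k\in T\setminus\{\theta\},\label{agree}\\
&x^{(1)}_\theta,\dots,x^{(N)}_\theta\quad\text{are pairwise distinct}.\label{differ}
\end{align}
The design has size at most $(s_1,\dots,s_N)$ if every $\mu_{n,\HH_n}$ has at most $s_n$ support points.
\end{definition}

\begin{lemma}[Coloring lemma]\label{lem:color}
If $(s_1,\dots,s_N)$ is admissible, then there is a query design of size at most $(s_1,\dots,s_N)$.
\end{lemma}

Informally, two queries give message $k$ the same color if their answers carry the same information once all other messages are known. Conditions \eqref{agree} and \eqref{differ} play the role of properties P2 and P3 in \cite{tsc}, which are derived there for decomposable zero-error codes without side information.

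\begin{proof}
There are finitely many triples $\alpha=(n,\HH_n,q)$. Every joint entropy of the variables $W_k$ and $A_\alpha$ lies in $[0,KL]$. We may therefore pass to a subsequence along which all these entropies, divided by $L$, converge, and along which all query probabilities converge. Denote the limiting normalized entropy by $h$. It obeys the chain rule and the Shannon inequalities. From now on, queries have their limiting distributions, which still satisfy \eqref{privacy}.

For $k\in[K]$, write $\alpha\sim_k\alpha'$ if
\begin{align}
h(A_\alpha|A_{\alpha'},W_{\{k\}^c})=h(A_{\alpha'}|A_\alpha,W_{\{k\}^c})=0.
\end{align}
This is an equivalence relation. The color of $\alpha$ at $k$ is its class under $\sim_k$. Let $\mu_{n,\HH_n}$ be the distribution of the colors of the $n$th query at the indices outside $\HH_n$. It is well defined by \eqref{privacy} and has at most $s_n$ support points.

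Fix $\HH$, and identify a query $q_n$ with the triple $(n,\HH_n,q_n)$. Call $\mathbf q=(q_1,\dots,q_N)$ \emph{active for $\theta$} if it has positive probability under $(\theta,\HH)$. It remains to prove \eqref{agree} and \eqref{differ} for the colors of every active tuple. For $S\subseteq T$, define
\begin{align}
r_{q_n}(S)=h(A_{q_n}|W_{S^c}),\qquad r_{\mathbf q}(S)=h(A_{q_1},\dots,A_{q_N}|W_{S^c}).
\end{align}
If $\mathbf q$ is active for $\theta$, then \eqref{reliability} and the independence of queries and messages give $h(W_\theta|W_{T^c},A_{q_1},\dots,A_{q_N})=0$. Hence, for $\theta\in S\subseteq T$,
\begin{align}\label{step}
\sum_{n=1}^N r_{q_n}(S)\ \geq\ r_{\mathbf q}(S)\ =\ 1+r_{\mathbf q}(S\setminus\{\theta\})\ \geq\ 1+\frac1N\sum_{n=1}^N r_{q_n}(S\setminus\{\theta\}),
\end{align}
where the first step is subadditivity, the equality follows by adjoining $W_\theta$ to the answers and applying the chain rule, and the last step holds because $r_{\mathbf q}\geq r_{q_n}$ for each $n$.

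Let $\rho(S)=\sum_n\E[r_{Q_n}(S)]$, which does not depend on $\theta$ by \eqref{privacy}. Averaging \eqref{step} gives $\rho(S)\geq1+\frac1N\rho(S\setminus\{\theta\})$. Iterating along any maximal chain of subsets of $T$, starting from $\rho(\emptyset)=0$, gives $\rho(T)\geq D^*$. Admissibility gives $\rho(T)\leq D^*$, so every step of every chain is an equality. Each pair $S\setminus\{\theta\}\subset S$ lies on such a chain. Therefore, both inequalities in \eqref{step} are equalities for all $\theta\in S\subseteq T$ and all tuples active for $\theta$.

Take $S=\{\theta,k\}$ with $k\in T\setminus\{\theta\}$. Equality in the last step of \eqref{step} forces $r_{q_n}(\{k\})=r_{\mathbf q}(\{k\})$ for every $n$. Thus $q_1,\dots,q_N$ are equivalent under $\sim_k$, which is \eqref{agree}. Equality in the first step gives
\begin{align}
N\,r_{q_n}(\{k\})=\sum_{j=1}^Nr_{q_j}(\{k\})\leq\sum_{j=1}^Nr_{q_j}(\{\theta,k\})=1+r_{q_n}(\{k\}),
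\end{align}
so $r_{q_n}(\{k\})\leq\frac1{N-1}$. By \eqref{privacy}, $q_n$ also belongs to a tuple that is active for $k$. Exchanging the roles of $k$ and $\theta$, which is possible since $t\geq2$, we obtain
\begin{align}\label{small}
r_{q_n}(\{\theta\})\leq\frac1{N-1},\qquad n\in[N].
\end{align}

Finally, take $S=\{\theta\}$, so that $\sum_jr_{q_j}(\{\theta\})=r_{\mathbf q}(\{\theta\})=1$. Suppose that $q_n\sim_\theta q_{n'}$ with $n\neq n'$. Dropping the $n$th answer does not change $r_{\mathbf q}(\{\theta\})$, so $\sum_{j\neq n}r_{q_j}(\{\theta\})\geq1$ and $r_{q_n}(\{\theta\})=0$. Likewise $r_{q_{n'}}(\{\theta\})=0$. Then \eqref{small} gives $1\leq\frac{N-2}{N-1}$, a contradiction. This proves \eqref{differ}.
\end{proof}

For the rest of this section, fix a query design of size at most $(s_1,\dots,s_N)$.

\begin{lemma}[Common marginals]\label{lem:marg}
Let $|S|\leq t-1$. All distributions $\mu_{n,\HH_n}$ with $\HH_n\cap S=\emptyset$ have the same marginal $\nu_S$ on $S$. Furthermore, if $|S|\leq t-2$ and $k\notin S$, then for all $y\in\Sigma^S$ and $c\in\Sigma$,
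\begin{align}\label{spread}
\nu_{S\cup\{k\}}(y,c)\leq\frac1N\,\nu_S(y).
\end{align}
\end{lemma}

Lemma~\ref{lem:marg} limits the use that can be made of partial knowledge. It also lets us compare the databases at sets $\HH_1,\dots,\HH_N$ that overlap, even though such sets never occur in one cache state.

\begin{proof}
Consider a cache state with $S\subset T$, and choose $\theta\in T\setminus S$. By \eqref{agree}, its $N$ distributions have a common marginal on $S$. Exchanging a cached index with an index of $T\setminus S$ changes at most one of $\HH_1,\dots,\HH_N$. Since $N\geq2$, it leaves the common marginal unchanged. Two cached indices can be swapped by three such exchanges, so these exchanges connect all cache states with $S\subset T$. Every $\HH_n$ disjoint from $S$ belongs to such a state, because $K-|S|>M$. This proves the first claim.

For \eqref{spread}, choose a state with $S\cup\{k\}\subset T$ and let $\theta=k$. The $N$ events $\{x^{(n)}_S=y,\ x^{(n)}_k=c\}$ each have probability $\nu_{S\cup\{k\}}(y,c)$. They are disjoint by \eqref{differ}, and they are contained in $\{x_S^{(1)}=y\}$ by \eqref{agree}.
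\end{proof}

\begin{lemma}[Bierbrauer--Friedman bound]\label{lem:BF}
If $(N-1)b<N(v+1)$, then
\begin{align}
G_N(b,v)\geq\frac{N^b}{N(v+1)}.
\end{align}
\end{lemma}

This bound is due to \cite{friedman,bierbrauer}. We include the spectral proof because we need the bound for arbitrary probability weights.

\begin{proof}
View the distribution as a vector $f$ indexed by $\mathbb Z_N^b$, and let $\Gamma$ be the adjacency matrix of the Hamming graph. A character of weight $j$ is an eigenvector of $\Gamma$ with eigenvalue $(N-1)b-Nj$. The vector $f$ is orthogonal to the characters of weights $1,\dots,v$, and its constant component has squared norm $N^{-b}$. Since $f\geq0$,
\begin{align}
0\leq f^{\top}\Gamma f\leq(N-1)b\,\|f\|^2-N(v+1)\big(\|f\|^2-N^{-b}\big).
\end{align}
As $N(v+1)-(N-1)b\geq1$, we get $\|f\|^2\leq N(v+1)N^{-b}$. By the Cauchy--Schwarz inequality, $f$ has at least $1/\|f\|^2$ support points.
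\end{proof}

We now describe the counting procedure. A \emph{cell} is a pair $(S,y)$ with $|S|\leq t-1$ and $\nu_S(y)>0$. If $|S|\leq t-2$, the \emph{palette} of an index $k\notin S$ is the set of colors $c$ with $\nu_{S\cup\{k\}}(y,c)>0$. By \eqref{spread}, a palette has at least $N$ colors. We call $k$ \emph{tight} if its palette has exactly $N$ colors. Fixing the colors of further indices can only shrink a palette, so a tight index stays tight as long as $|S|\leq t-2$.

Given an ordering $k_1,\dots,k_K$ of $[K]$, the \emph{scan} starts from the empty cell. Step $i$ may be performed if $|S|\leq t-2$, and it is as follows:
\begin{itemize}
\item If $k_i$ is tight, we \emph{skip} it and keep the cell.
\item Otherwise, we \emph{branch}: we add $k_i$ to $S$, and extend $y$ by a color chosen uniformly from the palette of $k_i$.
\end{itemize}
Let $a_i$ and $b_i$ be the numbers of branchings and skips in the first $i$ steps, so that $a_i+b_i=i$. For the $n$th database, let $J_n=\{k_1,\dots,k_{K_n}\}$ and $\mu_n=\mu_{n,J_n^c}$. For $i\leq K_n$, let $\mathcal X_{n,i}$ be the set of support points of $\mu_n$ that agree with the cell reached after $i$ steps. The scan depends only on the marginals $\nu_S$, so one scan serves all databases.

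\begin{lemma}[Scanning lemma]\label{lem:scan}
For every ordering and every stopping time $\sigma\leq K_n$ of the scan,
\begin{align}\label{scan1}
\log s_n\geq\E\big[a_\sigma\log(N+1)+\log|\mathcal X_{n,\sigma}|\big].
\end{align}
Furthermore, if $i\leq K_n$, $a_i\leq t-2$, and at least $B$ indices of $J_n$ are tight after step $i$, then
\begin{align}\label{scan2}
|\mathcal X_{n,i}|\geq G_N(B,\,t-1-a_i).
\end{align}
\end{lemma}

The two bounds describe the two options of a design. A message either uses an extra color, or its color is exactly uniform and independent of the others, and exact independence needs a large support.

\begin{proof}
A skip changes neither $a_i$ nor $\mathcal X_{n,i}$. Consider a branching at step $i\leq K_n$ with a palette of $d\geq N+1$ colors. By Lemma~\ref{lem:marg}, the color of $k_i$ splits $\mathcal X_{n,i-1}$ into exactly $d$ nonempty parts, and $\mathcal X_{n,i}$ is a uniformly chosen part. By concavity, the conditional mean of $\log|\mathcal X_{n,i}|$ is at most $\log|\mathcal X_{n,i-1}|-\log d$. Thus $a_i\log(N+1)+\log|\mathcal X_{n,i}|$ is a supermartingale with initial value at most $\log s_n$, and \eqref{scan1} follows.

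For \eqref{scan2}, condition $\mu_n$ on the current cell and take any $j\leq t-1-a_i$ of the tight indices. They have at most $N^j$ possible color patterns. By the chain rule and \eqref{spread}, each pattern has probability at most $N^{-j}$. Hence the pattern is uniform on the product of the palettes, and \eqref{scan2} follows from the definition of $G_N$.
\end{proof}

We are now in a position to derive the three lower bounds.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm1}]
Fix any ordering. Let $\gamma=\log N-\frac{N-1}N\log(N+1)$, and define
\begin{align}
\phi_i&=a_i+\frac{N-1}N\,b_i=i-\frac{b_i}N,\\
\Phi_i&=a_i\log(N+1)+b_i\log N=\phi_i\log(N+1)+\gamma b_i.
\end{align}
Let $\tau$ be the first $i$ with $\phi_i\geq t-1$, or $\tau=K$ if there is none. For $i<\tau$ we have $a_i\leq\phi_i<t-1$, so the scan can be run up to time $\tau$. A step raises $\phi_i$ by at most one, so $\phi_i<t$ for all $i\leq\tau$. Equivalently, $(N-1)b_i<N(t-a_i)$.

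Let $i\leq\min\{\tau,K_n\}$. If $a_i\leq t-2$, the $b_i$ skipped indices are tight, and \eqref{scan2} and Lemma~\ref{lem:BF} give $|\mathcal X_{n,i}|\geq N^{b_i}/(Nt)$. If $a_i=t-1$, then $b_i\leq1$ and the same bound is trivial. By \eqref{scan1},
\begin{align}\label{sumPhi}
\sum_{n=1}^N\log s_n\geq\E\left[\sum_{n=1}^N\Phi_{\min\{\tau,K_n\}}\right]-N\log(Nt).
\end{align}
It suffices to show that every outcome of the scan satisfies
\begin{align}\label{path}
\sum_{n=1}^N\Phi_{\min\{\tau,K_n\}}\geq\min\big\{(NK-P)\log N,\ N(t-1)\log(N+1)\big\}.
\end{align}

If $\tau\geq\max_nK_n$, the left side of \eqref{path} is at least $\sum_nK_n\log N=(NK-P)\log N$. Assume now that $\tau<\max_nK_n$. Then $\phi_\tau\geq t-1$, and
\begin{align}\label{Phitau}
\Phi_\tau\geq(t-1)\log(N+1)+\gamma b_\tau.
\end{align}
If $N=2$ and $|m_1-m_2|\leq1$, then $\tau\leq\min_nK_n$ and $\gamma=1-\frac12\log3>0$, so \eqref{path} follows from \eqref{Phitau}.

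Let $N\geq3$, and put $g=(\tau-t)^+\leq M$. From $\tau-b_\tau/N<t$ we get $b_\tau\geq Ng$. Since $K_n=t+M-m_n$ and $M-g\geq0$,
\begin{align}\label{overshoot}
\sum_{n=1}^N(\tau-K_n)^+\leq\sum_{n=1}^N\big(m_n-(M-g)\big)^+\leq\big(P-(M-g)\big)^+\leq g.
\end{align}
Therefore,
\begin{align}
\sum_{n=1}^N\Phi_{\min\{\tau,K_n\}}&\geq N\Phi_\tau-\log(N+1)\sum_{n=1}^N(\tau-K_n)^+\label{p1}\\
&\geq N(t-1)\log(N+1)+g\big(N^2\gamma-\log(N+1)\big),\label{p2}
\end{align}
where \eqref{p1} holds because a step raises $\Phi_i$ by at most $\log(N+1)$, and \eqref{p2} follows from \eqref{Phitau}, \eqref{overshoot} and $\gamma\geq0$. Both $\gamma\geq0$ and \eqref{path} follow once we check that $N^2\gamma\geq\log(N+1)$. This inequality is equivalent to $(N+1)^{N-1}\geq(1+\frac1N)^{N^2}$. For $N=3$ it reads $3^9\geq4^7$, i.e., $19683\geq16384$. For $N\geq4$ we have $(N+1)^{N-1}\geq5^{N-1}\geq e^N\geq(1+\frac1N)^{N^2}$.
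\end{proof}

The last inequality fails for $N=2$. In that case we scan in a random order, which prevents the tight indices from being concentrated at the beginning.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm2}]
If $\kappa_2=1$, the claim follows from Theorem~\ref{thm1}. Let $\kappa_2>1$, so that $K=O(t)$ and $K/M=O(1)$. All implied constants below depend only on $\kappa_1$ and $\kappa_2$.

Choose the ordering uniformly at random and run $w=t-2$ steps. Write $a=a_w$ and $b=b_w$. Let $B_n$ be the number of tight indices of $J_n$ in the final cell. Since $t-1-a\geq b$, averaging Lemma~\ref{lem:scan} over the ordering gives
\begin{align}\label{r1}
\log s_n\geq\E\big[a\log3+\log G_2(B_n,b)\big].
\end{align}

We claim that
\begin{align}\label{r2}
\E\big[(\kappa_nb-B_n)^+\big]=O(\sqrt t).
\end{align}
Let $\beta_i$ be the fraction of tight indices among the $K-i$ unscanned ones after step $i$. Let $\xi_i$ indicate a skip at step $i$, and put $d_i=\xi_i-\beta_{i-1}$. Given the first $i-1$ steps, $k_i$ is uniform among the unscanned indices. Hence the $d_i$ are martingale differences with $|d_i|\leq1$. Tight indices stay tight, so
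\begin{align}
(K-i)\beta_i\geq(K-i+1)\beta_{i-1}-\xi_i=(K-i)\beta_{i-1}-d_i.
\end{align}
It follows that $\beta_{i-1}\leq\beta_w+\sum_{j=i}^wd_j/(K-j)$, and
\begin{align}
b=\sum_{i=1}^w(\beta_{i-1}+d_i)\leq w\beta_w+\sum_{j=1}^w\frac K{K-j}\,d_j.
\end{align}
The last sum has mean zero and variance $O(t)$, so $\E[(b-w\beta_w)^+]=O(\sqrt t)$. Next, $B_n=b+Z_n$, where $Z_n$ counts the tight indices among $k_{w+1},\dots,k_{K_n}$. Given the first $w$ steps, $Z_n$ is hypergeometric, with variance at most $K_n$ and mean $\bar Z_n=(K_n-w)\beta_w\geq(\kappa_n-1)w\beta_w$. Thus
\begin{align}
\kappa_nb-B_n\leq(\kappa_n-1)(b-w\beta_w)+(\bar Z_n-Z_n),
\end{align}
which proves \eqref{r2}.

Deleting a coordinate and appending an independent uniform bit show, respectively, that $G_2(j,v)\leq G_2(j+1,v)\leq2G_2(j,v)$. Together with \eqref{omega}, this shows that for every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $t$ and of the design, such that
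\begin{align}
\log G_2(B_n,b)&\geq\log G_2(\lfloor\kappa_nb\rfloor,b)-(\kappa_nb-B_n)^+\notag\\
&\geq(\omega(\kappa_n)-\epsilon)b-C_\epsilon-(\kappa_nb-B_n)^+.\label{r3}
\end{align}
We combine \eqref{r1}, \eqref{r2} and \eqref{r3}, use $a+b=t-2$, and let $t\to\infty$ and then $\epsilon\to0$. This yields
\begin{align}\label{r4}
\liminf_{t\to\infty}\frac{U^*(\mathbf m)}t\geq\min\{\omega(\kappa_1)+\omega(\kappa_2),\ 2\log3\}.
\end{align}
The function $\omega$ is nondecreasing, and $\omega(\kappa)=\kappa$ on $[1,2]$ by Lemma~\ref{lem:BF} and $G_2(j,v)\leq2^j$. If $\kappa_1\leq2$, the right sides of \eqref{r4} and \eqref{twodb} therefore coincide. If $\kappa_1>2$, both equal $2\log3$, since $2\log3<4$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm3}]
Fix $\mu=\mu_{n,\HH_n}$ and a support point $x^*$. For $k\notin\HH_n$, let $C_k$ be the set of support points $x$ with $x_k=x^*_k$. Since $t\geq3$, \eqref{spread} gives $\mu(C_k|C_j)\leq1/N$ for $j\neq k$. The $K_n$ sets $C_k$ are thus distinct, and $2^{s_n}\geq K_n$. Hence $\log s_n\geq\log\log(K/2)$ whenever $m_n\leq K/2$. For every $\mathbf m$, at least $N-1$ databases satisfy this condition.
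\end{proof}

\section{Achievability Proof}\label{sec:ach}

We show that every query design yields a capacity-achieving scheme with the same numbers of queries, and then construct small designs. The scheme must allow decoding from \emph{any} $N$ distinct colors, without downloading more when extra colors are present. We achieve this by treating messages as polynomials and colors as evaluation points.

\subsection{Motivating Example: $N=2$, $K=4$, $M=2$}

Let $m_1=m_2=1$. For these parameters, a query in \cite{wbu} selects an ordered list of four out of eight symbols in each of three messages, which takes more than $32$ bits. We use three queries per database. Database~1 receives one of $000,111,222$ and database~2 receives one of $012,120,201$. The digits are the colors of the three messages that the database has not supplied, in increasing order of index. The user picks the query to database~1 uniformly. It sends database~2 the unique query that gives the same color to the uncached undesired message. Both queries are then uniform whatever $\theta$ and $\HH$ are, and the desired message gets two different colors. Table~\ref{tab} shows the case $\HH_1=\{3\}$, $\HH_2=\{4\}$.

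\begin{table}[h]
\caption{Query pairs for $N=2$, $K=4$, $M=2$. Each row has probability $\frac13$.}
\label{tab}
\centering
\medskip
\begin{tabular}{|c|c|c|}
\hline
DB1: $x_1x_2x_4$ & DB2 if $\theta=1$: $x_1x_2x_3$ & DB2 if $\theta=2$: $x_1x_2x_3$\\\hline
$000$ & $201$ & $012$\\
$111$ & $012$ & $120$\\
$222$ & $120$ & $201$\\\hline
\end{tabular}
\end{table}

Let $W_k$ consist of $16$ symbols of $\mathbb F_{17}$, viewed as a multilinear polynomial $W_k(X,Y)$ in $X$ and the three variables $Y_j$, $j\neq k$. For $\theta=1$ and the first row of the table, the databases form
\begin{align}
R_1&=Y_1W_1(0,Y)+Y_2W_2(0,Y)+Y_4W_4(0,Y),\\
R_2&=(Y_1-2)W_1(2,Y)+Y_2W_2(0,Y)+(Y_3-1)W_3(1,Y).
\end{align}
Each has $16$ coefficients. From its cache, the user knows $R_1$ at $(Y_1,Y_2)=(0,0)$ and $R_2$ at $(Y_1,Y_2)=(2,0)$. This accounts for four coefficients of each in a shifted monomial basis, so $12$ MDS parity symbols per database determine $R_1$ and $R_2$. After the cached terms are removed, setting $Y_1=0$ in $R_1$ and $Y_1=2$ in $R_2$ gives the interference $Y_2W_2(0,Y)$ at two values of $Y_1$. The interference is affine in $Y_1$, so the user can recover and subtract it. This leaves $W_1(0,Y)$ and $W_1(2,Y)$, which determine $W_1$. The normalized download cost is $\frac{24}{16}=\frac32=D^*$.

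\subsection{General Achievable Scheme}

Take any query design of size at most $(s_1,\dots,s_N)$. Identify its colors with distinct elements of a field $\mathbb F$ with $|\mathbb F|\geq\max\{|\Sigma|,N^K\}$. Fix a Vandermonde matrix $V$ with $N^K-N^M$ rows and $N^K$ distinct evaluation points, so that any $N^K-N^M$ of its columns are independent. Write $Y=(Y_1,\dots,Y_K)$.

\begin{enumerate}
\item \emph{Message representation:} View $W_k$ as a polynomial $W_k(X,Y)$ of degree at most $N-2$ in $Y_k$, and of degree at most $N-1$ in $X$ and in each $Y_j$, $j\neq k$. Thus $L=(N-1)N^K$.

\item \emph{Query generation:} The user draws $x^{(1)},\dots,x^{(N)}$ as in Definition~\ref{def:design}. It sends the $n$th database the position of $x^{(n)}$ in a public list of the support of $\mu_{n,\HH_n}$.

\item \emph{Answer generation:} Writing $x=x^{(n)}$, the $n$th database computes
\begin{align}\label{Rn}
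R_n(Y)=\sum_{k\notin\HH_n}(Y_k-x_k)\,W_k(x_k,Y),
\end{align}
which has degree at most $N-1$ in each variable. It sets $x_k=0$ for $k\in\HH_n$ and expands $R_n$ in the basis $\prod_{k=1}^K(Y_k-x_k)^{e_k}$, $0\leq e_k\leq N-1$. It returns the product of $V$ with the vector of the $N^K$ coefficients.

\item \emph{Using the side information:} The $k$th term of \eqref{Rn} contributes only to coefficients with $e_k\geq1$. Hence the $N^M$ coefficients with $e_k=0$ for all $k\in T$ depend only on cached messages, and the user computes them. As in \cite{cwj}, the answer determines the other $N^K-N^M$ coefficients. The user then subtracts the cached terms from $R_n$. By \eqref{agree}, what remains is
\begin{align}
\tilde R_n(Y)=I(Y)+(Y_\theta-c_n)\,W_\theta(c_n,Y),\qquad c_n=x^{(n)}_\theta,
\end{align}
where $I(Y)$, the sum of the terms with $k\in T\setminus\{\theta\}$, is the same for all $n$.

\item \emph{Decoding:} Substituting $Y_\theta=c_n$ in $\tilde R_n$ gives the restriction of $I$ to $Y_\theta=c_n$. The $c_n$ are distinct by \eqref{differ}, and $I$ has degree at most $N-1$ in $Y_\theta$, so interpolation gives $I$. The user obtains $W_\theta(c_n,Y)=(\tilde R_n-I)/(Y_\theta-c_n)$ for every $n$, and recovers $W_\theta$ by interpolation in $X$.
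\end{enumerate}

Decoding has zero error. The distribution of the $n$th query is determined by $\mu_{n,\HH_n}$, so \eqref{privacy} holds.

\subsection{Normalized Download Cost}

Every database returns $N^K-N^M$ symbols, and hence
\begin{align}
\frac DL\leq\frac{N(N^K-N^M)}{(N-1)N^K}=\frac{1-N^{-t}}{1-N^{-1}}=D^*.
\end{align}
Longer messages are cut into blocks that are served with the same queries. Together with Lemma~\ref{lem:color}, this proves that $(s_1,\dots,s_N)$ is admissible if and only if there is a query design of size at most $(s_1,\dots,s_N)$. In particular, linear zero-error schemes attain $U^*(\mathbf m)$ exactly.

\subsection{Upload Cost}

We first use $N$ colors, $\Sigma=\mathbb Z_N$. Let $\mu_{n,\HH_n}$ be a distribution with $G_N(K_n,t)$ support points under which any $t$ coordinates are uniform. Draw $z$ uniformly from $\mathbb Z_N^T$. Let $x^{(n)}_T$ be $z$ with $n$ added to coordinate $\theta$, and draw the other coordinates of $x^{(n)}$ from their conditional distribution under $\mu_{n,\HH_n}$. This satisfies Definition~\ref{def:design}, so
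\begin{align}\label{upN}
U^*(\mathbf m)\leq\sum_{n=1}^N\log G_N(K_n,t)\leq(NK-P)\log N.
\end{align}

We next use $N+1$ colors.

\begin{lemma}[One extra color]\label{lem:array}
There is a distribution $\mu$ on $[N+1]^K$ with at most $(N+1)^{t+3}\,t\ln((N+1)K)$ support points such that its marginals on the sets $[K]\setminus\HH_n$ form a query design.
\end{lemma}

\begin{proof}
We first find $\mu$ such that, for all $|S|=t-1$, $\theta\notin S$, $y$ and $c$,
\begin{align}\label{slack}
N\,\mu(x_S=y,\ x_\theta=c)\leq\mu(x_S=y).
\end{align}
Let $\mu$ be the empirical distribution of $s$ independent uniform vectors. Fix $(S,\theta,y,c)$. Then \eqref{slack} fails exactly when the sum of $s$ independent copies of
\begin{align}
Z=\mathbf 1\{x_S=y\}\big(N\,\mathbf 1\{x_\theta=c\}-1\big)
\end{align}
is positive. The two factors of $Z$ are independent. The first equals one with probability $p=(N+1)^{-(t-1)}$. The second has mean $-\frac1{N+1}$ and lies in an interval of length $N$. Hoeffding's lemma \cite{hoeffding} states that $\E[e^{\eta\zeta}]\leq\exp(\eta\E[\zeta]+\eta^2\ell^2/8)$ for a variable $\zeta$ in an interval of length $\ell$. With $\eta=\frac4{N^2(N+1)}$ and $\delta=\frac1{N^2(N+1)^2}$, it gives
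\begin{align}
\E[e^{\eta Z}]\leq1-p+pe^{-2\delta}\leq1-p\delta\leq e^{-p\delta}.
\end{align}
Thus \eqref{slack} fails with probability at most $e^{-sp\delta}$. There are at most $((N+1)K)^t$ choices of $(S,\theta,y,c)$. By the union bound, a suitable $\mu$ exists for
\begin{align}
s=\left\lfloor N^2(N+1)^{t+1}\,t\ln((N+1)K)\right\rfloor+1\leq(N+1)^{t+3}\,t\ln((N+1)K).
\end{align}

Now fix $(\theta,\HH)$ and let $S=T\setminus\{\theta\}$. Draw $y$ from the marginal of $\mu$ on $S$, and let $\pi(c)=\mu(x_\theta=c\,|\,x_S=y)$. The $N+1$ numbers $1-N\pi(c)$ are nonnegative by \eqref{slack}, and they sum to one. Discard one color, choosing $c$ with probability $1-N\pi(c)$. Assign the remaining $N$ colors to the databases in a uniformly random order $c_1,\dots,c_N$. Given $y$, each $c_n$ equals $c$ with probability $N\pi(c)\cdot\frac1N=\pi(c)$. Draw $x^{(n)}$ from $\mu$ conditioned on $x_S=y$ and $x_\theta=c_n$. Then $x^{(n)}\sim\mu$, and \eqref{agree} and \eqref{differ} hold. Deleting the coordinates in $\HH_n$ from $x^{(n)}$ completes the design.
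\end{proof}

Lemma~\ref{lem:array} gives
\begin{align}\label{upN1}
U^*(\mathbf m)\leq Nt\log(N+1)+N\log\Big((N+1)^3\,t\ln\big((N+1)K\big)\Big).
\end{align}
The upper bound in Theorem~\ref{thm1} follows from \eqref{upN} and \eqref{upN1}. In the setting of Theorem~\ref{thm2}, \eqref{upN1} is $2t\log3+o(t)$, and the first bound in \eqref{upN} is at most $\kappa_1t+\log G_2(\lfloor\kappa_2t\rfloor,t)$. Dividing by $t$ and taking the lower limit gives the upper bound in \eqref{twodb}.

In the setting of Theorem~\ref{thm3}, \eqref{upN1} is $N\log\log K+O(1)$. If $\mathbf m=(M,0,\dots,0)$, the vector sent to database~1 has only $t$ coordinates. It then takes at most $(N+1)^t$ values, and the upload cost is at most $(N-1)\log\log K+O(1)$. This completes the proofs of the three theorems.

\section{Conclusion}

In this paper, we studied how far the queries can be shortened in PIR with partially known private side information while the rate stays at capacity. We reduced the problem exactly to the size of query designs. For $N\geq3$, and for $N=2$ with balanced prefetching, the optimal upload cost is $\min\{(NK-P)\log N,\ N(K-M)\log(N+1)\}$ up to logarithmic terms, where $P$ is the number of cached messages supplied by the databases. Known, partially known and unknown side information thus have the same capacity but can have different upload costs. Uniform prefetching is not always best: when a fixed number $K-M\geq3$ of messages is uncached and $K$ grows, it is better to prefetch from a single database.

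Several questions remain. For two databases with unbalanced prefetching, our answer contains the function $\omega$, which we do not evaluate beyond $\kappa=2$. Our converse concerns the number of possible queries, and does not address their average length or schemes that keep a fixed gap to capacity. Finally, our scheme uses exponentially long messages and a large field, as do those of \cite{cwj,wbu}, and we have not studied the tradeoff between the upload cost and the message size.

\begin{thebibliography}{99}

\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6):965--981, 1998.

\bibitem{sunjafar} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7):4075--4088, 2017.

\bibitem{tsc} C.~Tian, H.~Sun, and J.~Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. \emph{IEEE Trans. Inf. Theory}, 65(11):7613--7627, 2019.

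\bibitem{tandon} R.~Tandon. The capacity of cache aided private information retrieval. In \emph{Allerton Conference}, 2017.

\bibitem{kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El Rouayheb, and A.~Sprintson. Private information retrieval with side information. arXiv:1709.00112.

\bibitem{weiuncoded} Y.-P. Wei, K.~Banawan, and S.~Ulukus. Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching. arXiv:1709.01056.

\bibitem{cwj} Z.~Chen, Z.~Wang, and S.~A. Jafar. The capacity of $T$-private information retrieval with private side information. arXiv:1709.03022.

\bibitem{wbu} Y.-P. Wei, K.~Banawan, and S.~Ulukus. The capacity of private information retrieval with partially known private side information. arXiv:1710.00809.

\bibitem{eh} L.~Erhili and A.~Heidarzadeh. Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes. In \emph{IEEE ISIT}, 2024. arXiv:2401.16630.

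\bibitem{friedman} J.~Friedman. On the bit extraction problem. In \emph{IEEE FOCS}, 1992.

\bibitem{bierbrauer} J.~Bierbrauer. Bounds on orthogonal arrays and resilient functions. \emph{Journal of Combinatorial Designs}, 3(3):179--183, 1995.

\bibitem{atici} M.~Atici and D.~R. Stinson. Universal hashing and multiple authentication. In \emph{CRYPTO}, 1996.

\bibitem{wegman} M.~N. Wegman and J.~L. Carter. New hash functions and their use in authentication and set equality. \emph{Journal of Computer and System Sciences}, 22(3):265--279, 1981.

\bibitem{naor} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM Journal on Computing}, 22(4):838--856, 1993.

\bibitem{ms} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

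\end{thebibliography}

\end{document}
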